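# Social learning from market shares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents guess a binary state in turn. Each has a private signal and is told how many predecessors made each guess, but not in which order. We determine the equilibrium speed of learning for all unbounded signals whose log-likelihood ratio has a smooth, strictly log-concave density. Agent $n$ errs with probability $n^{-\beta^*+o(1)}$, where $\beta^*$ is the critical parameter of an explicit differential equation. For beliefs with power tails, the expected number of mistakes is finite if and only if $\beta^*>1$, and learning is polynomially slower than when agents see only the last guess. For symmetric beta beliefs the exponent is exactly halved. Efficiency is not determined by the tails of the belief distribution. With Gaussian signals, losing the order costs at most a constant factor.

&nbsp;

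Much of what people know about the choices of others comes as a total: copies sold, downloads, subscriptions, votes. A total covers everyone who has acted, but it does not say who acted first. A dissenting minority may consist of early movers who made a mistake, or of late movers who discovered one.

Rosenberg and Vieille (2017, 2019) proposed to judge social learning by the expected number of wrong decisions, and called learning *efficient* when this number is finite. They compared two setups, in which agents see either the ordered history or only the last decision. Under regularity and symmetry assumptions, both are efficient exactly when $\int_0^1 dp/F(p)<\infty$, where $F$ is the cdf of private beliefs. So the feedback does not matter, and the signals matter only through their tails. They asked how far this irrelevance extends, and showed that it fails when each agent sees one anonymous predecessor drawn at random.

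This paper solves the model in which each agent sees *all* predecessors anonymously, that is, sees the *tally* of earlier guesses. The methods used for the two ordered setups do not apply here. The belief induced by the tally is not a martingale. Agents cannot copy their predecessor, whose guess they do not know. One dissent no longer ends a herd, and the meaning of each tally depends on equilibrium behavior along every path that leads to it.

Our main result gives the exact polynomial exponent of the probability of a mistake. It requires a standard log-concavity condition and no symmetry. It has four consequences.

First, when beliefs have power tails, we get a necessary and sufficient condition for efficiency, which also settles the critical case. For these beliefs, the tally of all guesses is always polynomially worse than the last guess alone.

Second, the exponent is explicit in the usual parametric family. With $\mathrm{Beta}(\alpha,\alpha)$ beliefs it falls from $1/\alpha$ to $1/(2\alpha)$. For uniform beliefs we find the whole equilibrium in closed form. A million agents who see the tally make about 564 mistakes on average. If each sees only her predecessor, they make fewer than 13.

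Third, no test on the tails of $F$ can characterize efficiency. Two distributions can coincide near 0 and near 1 although only one of them gives efficient learning.

Fourth, irrelevance survives for Gaussian signals. A refinement of the argument shows that the error probabilities under the three feedbacks are then within constant factors of each other.

The proof has two parts. The upper bound comes from a family of improvement principles, which apply to statistical tests based on the tally rather than to individual agents. The lower bound comes from a measure of the overlap between the two conditional distributions of the tally, which equilibrium play can never reduce.

Learning from unordered observations was studied by Smith and Sørensen (2013), Banerjee and Fudenberg (2004) and Monzón and Rapp (2014), who give conditions for learning in the long run. Callander and Hörner (2009) consider agents who see totals, and show that following the minority can be optimal. Arieli, Babichenko and Mueller-Frank (2021) study the same feedback with naive agents. Antic and Pei (2026) study steady states in which agents see a summary of recent actions. The closest result on speed is that of Larson (2015). In a normal-quadratic model with continuous actions, he shows that an average of past actions can slow learning severely, because old errors persist in it. We know of no earlier determination of the equilibrium rate when Bayesian agents see the tally of binary actions.

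Rates for ordered observations are obtained by Lobel, Acemoglu, Dahleh and Ozdaglar (2009) and by Hann-Caruthers, Martynov and Tamuz (2018). Brandl, Huang and Jain (2026) prove, for symmetric power tails, that no disclosure policy makes learning efficient when the full history does not. We show that a common form of disclosure can destroy efficiency when the full history delivers it, and we determine when.

Some tools are borrowed. The link between log-concavity and monotone posteriors is due to Smith, Sørensen and Tian (2021). Our upper bound passes to the limit in the manner of Barles and Perthame (1988). Our overlap measure is modeled on the kinetic entropies used for systems of conservation laws (Bouchut, 1999). The proofs below do not rely on results from these papers.

Section 1 sets up the model. Section 2 states the main results, explains the proof and gives applications. Section 3 contains further results. Longer proofs are in the appendices.

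## 1 The Model

### 1.1 Framework and first definitions

The state $\theta\in\{L,H\}$ takes each value with probability $1/2$. Agents $n=1,2,\dots$ each make one guess in $\{l,h\}$ and want it to match the state. Agent $n$ observes a private signal and a *feedback*, which is a function of the earlier guesses. Signals are i.i.d. given $\theta$. The *tally* $S_n$ is the number of $l$ guesses among the first $n$. Unless stated otherwise, agent $n+1$ knows her rank and her feedback is $S_n$.

The private belief $q_n$ is the probability of $H$ given the signal of agent $n$. It has cdf $F$ and density $f$, with $0<F<1$ on $(0,1)$. Let $G_\theta$ and $g_\theta$ be the cdf and density of $X_n=\ln\frac{q_n}{1-q_n}$ in state $\theta$. Bayes' rule gives $g_H(r)=e^rg_L(r)$. Hence
$$G_H\le e^rG_L,\qquad e^r(1-G_L)\le 1-G_H,\qquad \Delta:=G_L-G_H>0. \tag{1}$$

Suppose a value of the feedback has probability $a$ in state $H$ and $b$ in state $L$. An agent who sees it guesses $l$ when $X_n<r:=\ln(b/a)$, which has probability $G_\theta(r)$ in state $\theta$. Ties have probability zero, so the equilibrium distribution of play is unique.

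Our results on rates use the following condition.

**(LC)** The density $g_L$ is positive and continuously differentiable on $\mathbf R$, and $g_L'/g_L$ is strictly decreasing.

It holds for Gaussian signals with a common variance and for symmetric beta beliefs. Under (LC), define the *tail exponents*
$$\alpha_L=\lim_{r\to-\infty}\frac{g_L'(r)}{g_L(r)},\qquad \alpha_H=-\lim_{r\to+\infty}\frac{g_H'(r)}{g_H(r)},\qquad \alpha=\max(\alpha_L,\alpha_H).$$
They lie in $(0,\infty]$, and $\ln F(p)/\ln p\to\alpha_L$ as $p\to0$. We say that beliefs have *power tails* if $\alpha<\infty$, $F(p)\asymp p^{\alpha_L}$ and $1-F(1-p)\asymp p^{\alpha_H}$. Here $\asymp$ means that the ratio is bounded above and away from zero.

Set $\gamma_\theta=g_\theta/\Delta$ and $\gamma=\gamma_L+\gamma_H$. When $\alpha<\infty$, (1) and l'Hôpital's rule give
$$(\gamma_L,\gamma_H)\to(\alpha_L,0)\ \text{ at }-\infty,\qquad (\gamma_L,\gamma_H)\to(0,\alpha_H)\ \text{ at }+\infty. \tag{2}$$

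*Exchanging the states* replaces $(G_L(r),G_H(r))$ by $(1-G_H(-r),1-G_L(-r))$, and preserves our assumptions. The letter $C$ denotes a positive constant that may change from line to line.

### 1.2 Efficiency notions

Let $e_n$ be the probability that agent $n$ guesses wrongly. Let $N_n$ be the number of wrong guesses among the first $n$, and $N=\lim_n N_n$. Learning is *efficient* if $\mathbf E[N]=\sum_n e_n<\infty$. This is the second criterion of Rosenberg and Vieille, required in both states.

## 2 Main results

### 2.1 The benchmark case

When the last guess is visible, the thinner tail sets the rate. This is essentially known from the papers cited above. Appendix A gives a short proof in the form we need.

**Proposition 1.** *Assume (LC). Suppose each agent observes the last guess, or the last guess and the tally, or the whole sequence of guesses. Then $e_n=n^{-1/\alpha+o(1)}$. The lower bound also holds when agents observe only the tally.*

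### 2.2 Learning from the tally

Call $\beta\ge0$ *admissible* if the equation
$$(1+\beta)\,z'=z(1-z)-\beta\big(\gamma_L\,z+\gamma_H\,(1-z)\big) \tag{3}$$
has a solution $z:\mathbf R\to(0,1)$. The logistic function shows that $0$ is admissible. Define
$$\beta^*=\sup\{\beta:\ \beta\text{ is admissible}\}.$$
This number is computed from the signal distribution alone, without reference to the equilibrium.

**Theorem 1.** *Assume (LC), and that agents observe the tally. Then*
$$e_n=n^{-\beta^*+o(1)}\qquad\text{and}\qquad \mathbf P(N\ge n)=n^{-\beta^*+o(1)}.$$
*If $\beta^*<1/\alpha$, then for every $p>0$, $\mathbf E[N^p]<\infty$ if and only if $p<\beta^*$.*

The next proposition locates the exponent.

**Proposition 2.** *Assume (LC).*

1. *One has $\beta^*\le1/\alpha$. The inequality is strict if beliefs have power tails.*
2. *One has $\dfrac1{2\sup\gamma}\le\beta^*\le\dfrac1{2\inf\gamma}$. In particular, $\beta^*>0$ if $\alpha<\infty$.*

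**Corollary 1.** *Assume (LC) and power tails. Learning from the tally is efficient if and only if $\beta^*>1$. The ratio of $e_n$ under the tally to $e_n$ under the last guess is $n^{1/\alpha-\beta^*+o(1)}$, and $1/\alpha-\beta^*>0$.*

Without power tails, Theorem 1 gives the same efficiency criterion except when $\alpha=\beta^*=1$. We leave that case open.

### 2.3 An improvement principle for tallies

This subsection does not use (LC). It applies to any feedback from which the tally can be computed.

Consider an outside observer who announces $L$ when $S_n\ge j$. Her two error probabilities, and their weighted sum, are
$$A_n(j)=\mathbf P_H(S_n\ge j),\qquad B_n(j)=\mathbf P_L(S_n<j),\qquad D^c_n(j)=B_n(j)+cA_n(j).$$
Call a pair $(c,\lambda)\in(0,\infty)\times[0,1]$ *valid* if
$$e^r\big(G_L(r)-\lambda\big)-c\big(G_H(r)-\lambda\big)\ge0\quad\text{for all }r. \tag{4}$$

**Proposition 3.** *If $(c,\lambda)$ is valid, then for all $n\ge0$ and $j\in\mathbf Z$,*
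$$D^c_{n+1}(j)\le(1-\lambda)D^c_n(j)+\lambda D^c_n(j-1). \tag{5}$$
*The pairs $(1,0)$ and $(1,1)$ are valid, and so is $(c,G_L(\ln c))$ for every $c\in(0,1]$.*

**Proof.** The announcement changes between dates $n$ and $n+1$ exactly when $S_n=j-1$ and agent $n+1$ guesses $l$. Sum over the feedback values with $S_n=j-1$, each with its own $a$, $b$ and $r=\ln(b/a)$. By (4),
$$D^c_n(j)-D^c_{n+1}(j)=\sum\big(bG_L(r)-caG_H(r)\big)\ge\lambda\sum(b-ca)=\lambda\big(D^c_n(j)-D^c_n(j-1)\big).$$

The first two pairs are valid by (1). For the third, write the left side of (4) as $(e^rG_L-cG_H)+\lambda(c-e^r)$. If $e^r\le c$, both terms are nonnegative. If $e^r>c$, the sum is at least $(e^r-c)(G_L(r)-\lambda)\ge0$. ∎

The inequalities (5) are linear, and their coefficients do not involve equilibrium beliefs. This is what makes the model tractable.

For $k\ge1$, let
$$m_k=D^1_{2k-1}(k)=2\,\mathbf P(N_{2k-1}\ge k),$$
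which is twice the probability that a majority of the first $2k-1$ agents is wrong. Set $m_0=1$. With $c=1$, (5) gives $D^1_{n+1}(j)\le\min\{D^1_n(j),D^1_n(j-1)\}$. Therefore
$$D^1_n(j)\le m_{\min(j,\,n+1-j)}\qquad(1\le j\le n). \tag{6}$$
Let $n\to\infty$, first with $j=k$ and then with $j=n+1-k$. We obtain
$$\mathbf P_\theta(N\ge k)\le m_k\le2\,\mathbf P(N\ge k)\qquad(\theta=L,H). \tag{7}$$

### 2.4 Heuristics

This subsection explains where (3) comes from. It is not part of the proofs.

In state $H$, an early run of $j$ mistakes stays in the tally forever. In state $L$, a society that is leaving a wrong herd must pass through that same tally. New dissent is therefore confused with old error. The slower learning is, the more common old errors are, and the less credible dissent becomes. The exponent $\beta^*$ is a fixed point of this interaction.

Suppose that $A_n(yn)\approx n^{-\beta}\bar A(y)$ and $B_n(yn)\approx n^{-\beta}\bar B(y)$, where $y$ is the market share of $l$. Put $\bar a=-d\bar A/dy$ and $\bar b=d\bar B/dy$. An agent who sees the share $y$ uses the cutoff $r=\ln(\bar b/\bar a)$. Accounting for the probability that crosses each threshold gives
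$$\beta\bar A=(y-G_H(r))\,\bar a,\qquad \beta\bar B=(G_L(r)-y)\,\bar b,\qquad \bar b=e^r\bar a. \tag{8}$$
So $y$ lies between $G_H(r)$ and $G_L(r)$. Writing $y=G_H+z\Delta$ turns (8) into (3).

Every admissible $\beta>0$ yields such a profile, so this calculation does not say which exponent occurs. Appendix C shows that the true errors decay at least as fast as in any profile, up to a factor $n^{o(1)}$. Log-concavity supplies, at each share, two valid pairs for which the profile satisfies the limit of (5) with equality, and this permits a comparison argument.

For the converse, Appendix D builds from the fastest profile a function $R$ such that
$$\sum_jR\big(\mathbf P_H(S_n=j),\mathbf P_L(S_n=j)\big)^{1/(1+\beta^*)}$$
never decreases. For beta beliefs, $R(a,b)=\sqrt{ab}$. The sum has only $n+1$ terms, so the two distributions cannot separate too quickly.

### 2.5 Applications

**Corollary 2.** *Let private beliefs be $\mathrm{Beta}(\alpha,\alpha)$. Then $\beta^*=1/(2\alpha)$, and learning from the tally is efficient if and only if $\alpha<1/2$.*

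**Proof.** Let $x=e^r/(1+e^r)$ and $f(x)=C(x(1-x))^{\alpha-1}$. Then $g_L=2x(1-x)^2f(x)$, so $g_L'/g_L=\alpha-(2\alpha+1)x$ and (LC) holds. Also $g_L+g_H=2C(x(1-x))^\alpha$, and
$$\Delta=\int_0^x2(1-2p)f(p)\,dp=\frac{2C}\alpha\,(x(1-x))^\alpha.$$
Hence $\gamma\equiv\alpha$. Apply Proposition 2 and Corollary 1. ∎

The corresponding condition in the two ordered setups is $\alpha<1$.

For uniform beliefs the equilibrium can be written down. Let $u_n=\binom{2n}n4^{-n}$.

**Proposition 4.** *Assume $F(p)=p$. Then*
$$\mathbf P(\theta=L\mid S_n=j)=\frac{j+1/2}{n+1},\qquad e_n=\frac{u_n}2,\qquad \mathbf E[N_n]=\frac{(2n+1)u_n-1}2\sim\sqrt{\frac n\pi}.$$

**Proof.** With $i=n-j$, we show by induction that
$$\big(\mathbf P_H(S_n=j),\mathbf P_L(S_n=j)\big)=(2n+1)u_nu_iu_j\Big(\frac1{2j+1},\frac1{2i+1}\Big). \tag{9}$$
This holds for $n=0$, and it implies the formula for beliefs.

An agent whose feedback assigns probability $x$ to $L$ guesses $l$ with probability $x^2$ in state $H$, and $1-(1-x)^2$ in state $L$. Assume (9) at $n-1$, and recall that $2k\,u_k=(2k-1)u_{k-1}$. The contributions to $\{S_n=j\}$ from $\{S_{n-1}=j\}$ and from $\{S_{n-1}=j-1\}$ are, respectively,
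$$\frac{u_nu_iu_j}n\Big(i+\frac{2ni}{2j+1},\ i\Big)\qquad\text{and}\qquad\frac{u_nu_iu_j}n\Big(j,\ j+\frac{2nj}{2i+1}\Big).$$
Their sum is (9).

Since $\sum_{i+j=n}u_iu_j=1$, we get $\mathbf E_H[2S_n+1]=(2n+1)u_n$. The two states are symmetric, so this gives $\mathbf E[N_n]$. Taking differences gives $e_n$. ∎

The equilibrium belief coincides with the estimator of Krichevsky and Trofimov (1981). A market share of 70% thus produces a confidence of about 70%, however many agents have acted. By comparison, $\mathbf E[N_n]\sim\ln n$ when only the last guess is observed (Rosenberg and Vieille, 2017, Proposition 4).

For Gaussian signals $\beta^*=0$, and a finer estimate is available.

**Theorem 2.** *Let signals be $\mathcal N(\mu_\theta,1)$, with $\sigma=|\mu_H-\mu_L|>0$. Whether agents observe the tally, the last guess or the whole sequence,*
$$e_n\asymp\exp\big(-\sigma\sqrt{2\ln n}\big).$$

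Intuitively, the wait for a first dissenter is so long here that the time needed for dissent to spread does not change the order of the error.

## 3 Further results

### 3.1 The role of moderate signals

In the ordered setups, one extreme signal overturns a wrong herd. Under the tally, a correction must pass through balanced market shares, where moderate signals decide how fast it proceeds.

**Theorem 3.** *There are two belief distributions that satisfy (LC), have power tails, and coincide on neighborhoods of $0$ and of $1$, such that learning from the tally is efficient under one and inefficient under the other.*

### 3.2 Richer feedbacks

The proof of the upper bound uses equilibrium behavior only through (5). It therefore establishes the following.

**Proposition 5.** *Assume (LC), and that each agent's feedback determines the tally. Then $m_k=O(k^{-\beta})$ and $e_n=O(n^{-\beta})$ for every $\beta\in(0,\beta^*)$.*

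Publishing more than the tally can thus never lower the exponent. By Proposition 1, publishing one more bit, the last guess, raises it to $1/\alpha$.

### 3.3 Herds

When each agent samples one anonymous predecessor, guesses converge in probability but not almost surely (Smith and Sørensen, 2013). Under the tally, (7) turns the first kind of convergence into the second.

**Proposition 6.** *Suppose each agent's feedback determines the tally. Then $N<\infty$ almost surely, whether or not (LC) holds.*

## A The benchmark case and herds: Proofs of Propositions 1 and 6

We use two elementary estimates. First, a feedback value with probabilities $(a,b)$ contributes $\frac12\int\min(ag_H,bg_L)$ to the agent's error probability, and
$$(1-\Delta(0))\min(a,b)\le\int\min(ag_H,bg_L)\le\min(a,b). \tag{10}$$

Second, suppose an agent can form from her feedback a tentative guess, possibly random, with error probability $\epsilon$. Then her equilibrium error is at most
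$$\epsilon-\Gamma(\epsilon),\qquad\text{where }\ \Gamma(\epsilon)=\frac\epsilon4\min\Big\{G_L\big(\ln\tfrac\epsilon2\big),\ 1-G_H\big(\ln\tfrac2\epsilon\big)\Big\}. \tag{11}$$
Indeed, up to exchanging the states, the tentative guess is $h$ with probability at least $\epsilon$ in state $L$. Let the agent overrule $h$ when $X_n<t:=\ln(\epsilon/2)$. By (1), this lowers her error by at least $\frac12(\epsilon G_L(t)-G_H(t))\ge\frac\epsilon4G_L(t)$.

**Proof of Proposition 1.** Let $\xi(\lambda)=\exp G_L^{-1}(\lambda)$, and let $\tilde\xi$ be its counterpart with the states exchanged. As $\lambda\to0$, $\xi(\lambda)=\lambda^{1/\alpha_L+o(1)}$.

If the last guess is observed, (11) gives $e_{k+1}\le e_k-\Gamma(e_k)$. Take $\lambda=4(\ln n)^2/n$. As long as $e_k\ge2\max\{\xi(\lambda),\tilde\xi(\lambda)\}$, we have $e_{k+1}\le(1-\lambda/4)e_k$. Hence, for large $n$,
$$e_{n+1}\le\max\big\{2\xi(\lambda),\ 2\tilde\xi(\lambda),\ e^{-(\ln n)^2}\big\}. \tag{12}$$
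This is the upper bound.

For the lower bound, consider the event that the feedback of agent $k+1$ shows only $h$ guesses. Let $a_k$ and $b_k$ be its probabilities in states $H$ and $L$. The difference $a_k-b_k$ equals $\Delta(0)$ at $k=1$ and is nondecreasing. Indeed, it equals $1-2e_k$ if only the last guess is seen, and $1-D^1_k(1)$ in the other setups. Thus $b_k/a_k\le\min\{1,b_k/\Delta(0)\}$. Moreover,
$$b_{k+1}\ge b_k\big(1-G_L(\ln(b_k/a_k))\big).$$
So each step multiplies $b_k$ by at least $1-G_L(0)$, and by at least $1-1/n$ when $b_k\le\Delta(0)\xi(1/n)$. Starting from the last date $k\le n$ at which $b_k$ exceeds this level, we get $b_n\ge\xi(1/n)/C$ for large $n$. By (10),
$$e_{n+1}\ge\xi(1/n)/C. \tag{13}$$
The same bound holds with $\tilde\xi$. ∎

**Proof of Proposition 6.** The first step is the imitation argument of Smith and Sørensen (2013). Let $\bar e_n=\mathbf E[N_n]/n$. Agent $n+1$ can simulate the guess of a uniformly drawn predecessor. So (11) gives $\bar e_{n+1}\le\bar e_n-\Gamma(\bar e_n)/(n+1)$. Since $\Gamma$ is positive and increasing, $\bar e_n\to0$. By (7) and Markov's inequality, $\mathbf P(N\ge k)\le m_k\le4\bar e_{2k-1}\to0$. ∎

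## B The exponent: Proof of Proposition 2

From now on (LC) holds, and $\kappa=1/(1+\beta)$.

For $\beta>0$, the right side of (3) is negative at $z=0$ and at $z=1$. A solution $\mathbf R\to[0,1]$ therefore takes its values in $(0,1)$. Such solutions are locally uniformly Lipschitz, so the Arzelà–Ascoli theorem shows that the set of admissible numbers is closed.

A *subsolution* is a continuous, piecewise $C^1$ function $\mathbf R\to(0,1)$ that satisfies (3) with $\le$ in place of $=$. If one exists for $\beta>0$, then $\beta$ is admissible. To see this, start a solution on the subsolution at $r=-k$. It stays above the subsolution and below 1 on $[-k,\infty)$. A subsequence of these solutions converges as $k\to\infty$.

**Proof of part 1.** Let $\beta>0$ be admissible, and put $Q=z^{1+\beta}\Delta^\beta e^{-r}$. Since $\Delta'/\Delta=\gamma_L-\gamma_H$, equation (3) gives $Q'/Q=-z-\beta\gamma_H/z$. Hence
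$$(Q^{-\kappa})'\ge\kappa zQ^{-\kappa}=\kappa\,(e^r\Delta^{-\beta})^\kappa,\qquad\text{so}\qquad\int_{-\infty}^0(e^r\Delta^{-\beta})^\kappa\,dr<\infty.$$
As $\ln\Delta(r)/r\to\alpha_L$ at $-\infty$, this forces $\beta\le1/\alpha_L$. With power tails, $\Delta\asymp e^{\alpha_Lr}$ on $r\le0$, and it forces $\beta<1/\alpha_L$. The same holds for $\alpha_H$. So $\beta^*$ is finite, hence admissible, and both claims follow. ∎

**Proof of part 2.** In terms of $\chi=2z-1$, equation (3) reads
$$(\Delta^{1-\kappa}\chi)'=\frac\kappa2\,\Delta^{1-\kappa}\,(1-2\beta\gamma-\chi^2). \tag{14}$$
If $2\beta\sup\gamma\le1$, then $\chi=0$ is a subsolution. If $2\beta\inf\gamma>1$, a solution would make $\Delta^{1-\kappa}\chi$ strictly decreasing with limit zero at both ends, which is impossible. Finally, $\gamma$ is bounded when $\alpha<\infty$, by (2). ∎

The lower bound will use the maximality of $\beta^*$ through the next lemma.

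**Lemma 1.** *Suppose $0<\beta^*<1/\alpha$, and let $z:\mathbf R\to(0,1)$ solve (3) with $\beta=\beta^*$. There is $\eta\in(0,1)$ such that $z\ge\eta$ on $(-\infty,0]$ and $z\le1-\eta$ on $[0,\infty)$.*

**Proof.** By exchanging the states, it suffices to prove the first bound. Choose $\delta>0$ with $2\delta<1-\alpha\beta^*$. By (2), there is $T>0$ such that, for all $\beta$ near $\beta^*$, the right side of (3) is positive at $z=\delta$ when $r\le-T$, and positive at $z=1-\delta$ when $r\ge T$.

Suppose $z(r_0)<\delta$ for some $r_0\le-T$. Let $\tilde z$ solve (3) with $\beta=\beta^*$ and $\tilde z(r_0)=\delta$. Then $z<\tilde z<1$ on $[r_0,\infty)$, and
$$(1+\beta^*)\Big(\ln\frac{\tilde z-z}{1-\tilde z}\Big)'=1-z-\frac{\beta^*\gamma_L}{1-\tilde z}.$$
If $\tilde z\le1-\delta$ on all of $[T,\infty)$, the right side would eventually exceed $\delta/2$, while the logarithm would stay below $\ln(1/\delta)$. So $\tilde z(r_1)>1-\delta$ for some $r_1\ge T$.

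Now take $\beta$ slightly above $\beta^*$. By continuous dependence, the solution starting from $(r_0,\delta)$ stays in $(0,1)$ up to $r_1$ and exceeds $1-\delta$ there. It then remains in $(1-\delta,1)$. Extending it by the constant $\delta$ to the left of $r_0$ gives a subsolution. This contradicts the definition of $\beta^*$. Hence $z\ge\delta$ on $(-\infty,-T]$, and the claim follows by continuity. ∎

## C The upper bound: Proof of Proposition 5

We may assume $\beta^*>0$, so that $\alpha<\infty$.

### C.1 The profile

Let $z:\mathbf R\to(0,1)$ solve (3) with $\beta=\beta^*$, and set $y=G_H+z\Delta$. Then $y'/\Delta=z'+\gamma_Lz+\gamma_H(1-z)$. With (3), this gives
$$(1+\beta^*)\frac{y'}\Delta=z(1-z)+\gamma_Lz+\gamma_H(1-z)>0,\qquad z(1-z)-z'=\beta^*\frac{y'}\Delta. \tag{15}$$
So $r\mapsto y$ is an increasing $C^1$ diffeomorphism from $\mathbf R$ onto $(0,1)$. We use either variable as convenient.

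Let $\bar A>0$ solve $d\ln\bar A/dy=-\beta^*/(z\Delta)$, and set $\bar B=e^r\bar A\,(1-z)/z$. By (15),
$$\frac{d\ln\bar B}{dr}=\frac{z(1-z)-z'}{z(1-z)}-\frac{\beta^*y'}{z\Delta}=\frac{\beta^*y'}{(1-z)\Delta}.$$
Therefore $\bar a=-d\bar A/dy$ and $\bar b=d\bar B/dy$ satisfy (8) with $\beta=\beta^*$. Since $z\Delta\le y$, the function $y^{\beta^*}\bar A$ is decreasing. Hence
$$\bar A(y)\ge y^{-\beta^*}/C\qquad(y\le1/2). \tag{16}$$

### C.2 Tight valid pairs

**Lemma 2.** *For each $r$ there are valid pairs $(\underline c,\bar\lambda)$ and $(\bar c,\underline\lambda)$ for which (4) is an equality at $r$, and such that*
$$\underline c<1<\bar c,\qquad\underline\lambda<G_H(r)<G_L(r)<\bar\lambda.$$
*The functions $\underline c$ and $\bar c$ are continuous and increasing in $r$. Moreover, $\underline c\ge e^r/C$ for $r\le0$.*

**Proof.** We construct $(c,\lambda)=(\underline c,\bar\lambda)$. The other pair is obtained by exchanging the states, which maps a valid pair $(c,\lambda)$ to $(1/c,1-\lambda)$.

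The quadratic equation
$$c\,\Delta(r)=(1-c)(e^r-c)\,g_L(r) \tag{17}$$
has one root in $(0,\min(1,e^r))$ and one above $\max(1,e^r)$. Let $c$ be the smaller root, which is $C^1$ in $r$. The roots have product $e^r$ and sum $1+e^r+1/\gamma_L$, so $c\ge e^r/C$ for $r\le0$. Put $\lambda=G_L(r)+(1-c)g_L(r)$.

Write the left side of (4) at the point $s$ as a function $\Psi$ of $t=e^s$. Then
$$\Psi_t=G_L(s)-\lambda+(1-c)g_L(s),\qquad t\,\Psi_{tt}=g_L(s)+(1-c)g_L'(s).$$
By construction, $\Psi=\Psi_t=0$ at $s=r$.

*Step 1: $\Psi_{tt}>0$ at $s=r$.* Suppose not. Let $\tilde g(s)=g_L(r)e^{-(s-r)/(1-c)}$. By (LC), $\omega=g_L/\tilde g$ is strictly decreasing on $[r,\infty)$, with $\omega(r)=1$. Equation (17) says that $\int_r^\infty(e^s-1)\tilde g\,ds=\Delta(r)$. With $s_0=\max(r,0)$, we have $(e^s-1)(\omega(s)-\omega(s_0))<0$ for almost all $s>r$. Therefore
$$\Delta(r)=\int_r^\infty(e^s-1)\,\omega\,\tilde g\,ds<\omega(s_0)\Delta(r)\le\Delta(r),$$
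a contradiction.

*Step 2: $\lambda<1$.* Differentiate with respect to $r$ the two identities $\Psi=0$ and $\Psi_t=0$ at $s=r$. This gives
$$(\lambda-G_H)\,c'=(e^r-c)\,\lambda',\qquad\lambda'+g_L\,c'=g_L+(1-c)g_L'>0.$$
The first relation shows that $c'$ and $\lambda'$ have the same sign. The second shows that both are positive. Since $\lambda\to1$ as $r\to\infty$, we get $\lambda<1$.

*Step 3: validity.* By (LC), $\Psi_t$ first increases and then possibly decreases. Its limit at infinity is $1-\lambda>0$. By Step 1, its zero at $s=r$ lies in the increasing part. So $\Psi_t$ is negative before that point and positive after it, and $\Psi\ge0$. ∎

### C.3 Small market shares

Recall that $\xi(\lambda)=\exp G_L^{-1}(\lambda)$. The next lemma does not require $\alpha<\infty$.

**Lemma 3.** *Let $0<\lambda_1\le\dots\le\lambda_J\le G_L(0)$ satisfy $\sum_j1/\lambda_j\le n/4$. Put $c_j=\xi(\lambda_j)$ and $c_0=0$. Then*
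$$B_n(J)\le e^{-n\lambda_1/4}+\sum_{j=1}^J(c_j-c_{j-1})\,m_{j-1}.$$

**Proof.** Let $U_t(j)=B_t(j)+c_jA_t(j)$. Then $U_t(0)=0$, and $U_0(j)=1$ for $j\ge1$. By Proposition 3 and (7),
$$U_{t+1}(j)\le(1-\lambda_j)U_t(j)+\lambda_j\big[U_t(j-1)+(c_j-c_{j-1})m_{j-1}\big].$$
Consider a Markov chain that starts at $J$, moves from $j$ to $j-1$ with probability $\lambda_j$, and otherwise stays put. Let $\tau$ be the time at which it reaches 0. Each downward move occurs at most once, so iterating the inequality gives
$$U_n(J)\le\mathbf P(\tau>n)+\sum_{j=1}^J(c_j-c_{j-1})m_{j-1}.$$
The time $\tau$ is a sum of independent geometric variables. With $s=\lambda_1/2$,
$$\mathbf P(\tau>n)\le(1-s)^n\,\mathbf E\big[(1-s)^{-\tau}\big]=(1-s)^n\prod_j\frac{\lambda_j}{\lambda_j-s}\le\exp\Big(-sn+2s\sum_j\frac1{\lambda_j}\Big)\le e^{-n\lambda_1/4}.$$
Since $B_n(J)\le U_n(J)$, the lemma follows. ∎

### C.4 Comparison

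Fix $\beta\in(0,\beta^*)$. Let $M_n=\max\{k^\beta m_k:1\le2k-1\le n\}$, a positive nondecreasing sequence. For $c\ge0$ and $y\in(0,1)$, define
$$v(c,y)=\limsup_{n\to\infty,\ j/n\to y}\ \frac{n^\beta D^c_n(j)}{M_n},$$
where the upper limit is taken over all such sequences. By (6), $v(1,y)\le\min(y,1-y)^{-\beta}$. The function $v$ is upper semicontinuous in $y$ and convex in $c$. It is also Lipschitz in $c$, locally uniformly in $y$, so it is jointly upper semicontinuous. We will show that $v(1,1/2)=0$.

*Step 1: the limit of (5).* Let $(c,\lambda)$ be valid, and let $s\in(0,1)$ be such that $y_s:=(y-s\lambda)/(1-s)\in(0,1)$. Iterating (5) $k=\lfloor sn\rfloor$ times gives
$$D^c_n(j)\le\mathbf E\big[D^c_{n-k}(j-Y)\big],$$
where $Y$ is binomial with parameters $(k,\lambda)$. By Hoeffding's inequality, $|Y-k\lambda|\le n^{2/3}$ outside an event of probability at most $2e^{-2n^{1/3}}$. Since $D^c\le1+c$ and $M_{n-k}\le M_n$, we obtain
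$$v(c,y)\le(1-s)^{-\beta}\,v(c,y_s). \tag{18}$$

*Step 2: the boundary.* Fix $\nu\in(\beta,1/\alpha_L)$ and $\vartheta\in(\nu\alpha_L,1)$. When $J/n$ is small, Lemma 3 applies with $\lambda_j=(j/n)^\vartheta$. We have $c_j\le C(j/n)^\nu$ and $m_{j-1}\le CM_nj^{-\beta}$. Summation by parts gives
$$\sum_{j\le J}(c_j-c_{j-1})j^{-\beta}\le c_JJ^{-\beta}+\beta\sum_{j<J}c_jj^{-\beta-1}\le Cn^{-\nu}J^{\nu-\beta}.$$
Hence $v(0,y)\le Cy^{\nu-\beta}$ for small $y$.

Let $W(c,y)=\bar B(y)+c\bar A(y)$ and $\Omega=\{(c,y):\underline c(y)\le c\le\bar c(y)\}$. Since $y<G_L(r)$, Lemma 2 gives $\underline c(y)\ge y^{1/\alpha_L+o(1)}$ as $y\to0$. Using (16), for $(c,y)\in\Omega$ with $y$ small,
$$\frac{v(c,y)}{W(c,y)}\le\frac{v(0,y)+cy^{-\beta}}{c\,\bar A(y)}\le Cy^{\beta^*-\beta-(1/\alpha_L-\nu)+o(1)}+Cy^{\beta^*-\beta}.$$
Choose $\nu$ close enough to $1/\alpha_L$ that the first exponent is positive. Then $v/W\to0$ uniformly on $\Omega$ as $y\to0$. Exchanging the states gives the same conclusion as $y\to1$.

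*Step 3: the interior.* Suppose that $\Lambda=\sup_\Omega v/W$ is positive. By Step 2 and upper semicontinuity, $\Lambda$ is finite and is attained at some $(c,y)$. Since $v-\Lambda W$ is convex in $c$, we may take $c=\underline c(y)$ or $c=\bar c(y)$. Let $\lambda$ be the number paired with $c$ in Lemma 2.

If $c=\underline c(y)$, then $\lambda>y$. So $y_s<y$, and $\underline c(y_s)\le c<1<\bar c(y_s)$. If $c=\bar c(y)$, then $\lambda<y$. So $y_s>y$, and $\underline c(y_s)<1<c\le\bar c(y_s)$. In both cases $(c,y_s)\in\Omega$ for small $s>0$, and (18) yields
$$W(c,y)\le(1-s)^{-\beta}W(c,y_s).$$
Differentiating at $s=0$,
$$0\le\beta W+(y-\lambda)(\bar b-c\bar a).$$
On the other hand, (8) and the equality in Lemma 2 give
$$\beta^*W+(y-\lambda)(\bar b-c\bar a)=(G_L-\lambda)\bar b-c\,(G_H-\lambda)\bar a=0.$$
Thus $0\le(\beta-\beta^*)W$, which is false. So $v=0$ on $\Omega$, and in particular $v(1,1/2)=0$.

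It follows that $k^\beta m_k/M_{2k-1}\to0$. The maximum that defines $M_n$ therefore increases only finitely often, and $m_k=O(k^{-\beta})$. Finally, agent $n+1$ can use the observer's test with $j=\lceil n/2\rceil$. By (6), $e_{n+1}\le\frac12m_{\lceil n/2\rceil}$. ∎

## D The lower bound: Proof of Theorem 1

Agents now observe only the tally. Write
$$w_{n,j}=(a_{n,j},b_{n,j})=\big(\mathbf P_H(S_n=j),\mathbf P_L(S_n=j)\big).$$
For $w=(a,b)$ with $r=\ln(b/a)$, let $w^l=(aG_H(r),bG_L(r))$ and $w^h=w-w^l$. The equilibrium evolves by
$$w_{n+1,j}=w^l_{n,j-1}+w^h_{n,j}, \tag{19}$$
where terms outside the range $0\le j\le n$ are zero.

In D.1 and D.2 we assume $0<\beta^*<1/\alpha$. We write $\beta=\beta^*$, and take $z$ and $y$ as in C.1.

### D.1 A monotone measure of overlap

Set $Z(r)=\exp\int_0^rz$ and $R(a,b)=a\,Z(\ln(b/a))$.

**Lemma 4.** *The sum $\sum_jR(w_{n,j})^\kappa$ is nondecreasing in $n$. In particular, it is at least $R(1,1)^\kappa=1$.*

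**Proof.** *Step 1: monotone posteriors.* The odds of $L$ after each guess are
$$O_l(r)=\frac{e^rG_L}{G_H},\qquad O_h(r)=\frac{e^r(1-G_L)}{1-G_H}.$$
Both increase in $r$. Indeed, with $\varphi=g_L'/g_L$,
$$(\ln O_l)'=1+\frac{g_L}{G_L}-\frac{g_H}{G_H}=\mathbf E_L[\varphi(X_1)\mid X_1<r]-\mathbf E_H[\varphi(X_1)\mid X_1<r].$$
This is positive, because $\varphi$ is decreasing and the second conditional law dominates the first in likelihood ratio. The claim for $O_h$ follows by exchanging the states.

*Step 2: two supporting inequalities.* Let $\mathbf p(r)=Z(r)\,(1-z,\ ze^{-r})$. If $w$ has log-odds $r$, then
$$\mathbf p(r)\cdot w=R(w),\qquad\mathbf p(r)\cdot w^l=y\,R(w),\qquad\mathbf p(r)\cdot w^h=(1-y)R(w).$$
By (15), $\mathbf p'=\beta Z\,(y'/\Delta)\,(1,-e^{-r})$. So for a fixed positive vector $\mathbf u=(u_H,u_L)$,
$$\big(y^\beta\,\mathbf p\cdot\mathbf u\big)'=\beta y^{\beta-1}\frac{Zy'}\Delta\big[u_HG_L-u_Le^{-r}G_H\big],$$
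$$\big((1-y)^\beta\,\mathbf p\cdot\mathbf u\big)'=\beta(1-y)^{\beta-1}\frac{Zy'}\Delta\big[u_H(1-G_L)-u_Le^{-r}(1-G_H)\big].$$
The two brackets have the signs of $O_l(r)-u_L/u_H$ and $O_h(r)-u_L/u_H$.

Let $w_1,w_2$ have log-odds $r_1,r_2$, and put $y_i=y(r_i)$. Take $\mathbf u=w_1^l$ in the first identity and $\mathbf u=w_2^h$ in the second. By Step 1, the two functions are minimized at $r_1$ and at $r_2$, respectively. Hence, for every $r$,
$$y^\beta\,\mathbf p\cdot w_1^l\ge y_1^{1+\beta}R(w_1),\qquad(1-y)^\beta\,\mathbf p\cdot w_2^h\ge(1-y_2)^{1+\beta}R(w_2). \tag{20}$$

*Step 3: merging.* Let $r$ be the log-odds of $w=w_1^l+w_2^h$. Put $s_1=y_1R(w_1)^\kappa$ and $s_2=(1-y_2)R(w_2)^\kappa$. By (20) and Jensen's inequality,
$$R(w)=\mathbf p\cdot w_1^l+\mathbf p\cdot w_2^h\ge y\Big(\frac{s_1}y\Big)^{1+\beta}+(1-y)\Big(\frac{s_2}{1-y}\Big)^{1+\beta}\ge(s_1+s_2)^{1+\beta}.$$
That is,
$$R(w)^\kappa\ge y_1R(w_1)^\kappa+(1-y_2)R(w_2)^\kappa.$$
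The same argument applies when one of the two terms is absent. Apply this to (19) and sum over $j$. Each $R(w_{n,j})^\kappa$ appears twice on the right, with weights that add up to one. ∎

### D.2 From overlap to mistakes

Let $d_n=\sum_j\min(a_{n,j},b_{n,j})$. No test based on $S_n$ has a sum of error probabilities below $d_n$. With (10) and (6), this gives
$$\tfrac12(1-\Delta(0))\,d_n\le e_{n+1},\qquad d_n\le m_{\lceil n/2\rceil}. \tag{21}$$
By Lemma 1, $R(a,b)\le\max(a,b)^{1-\eta}\min(a,b)^\eta$.

For each power of two $k\le n/2$, consider the indices $j$ with $k\le\min(j,n-j)<2k$. There are at most $2k$ of them. Each such tally implies $N\ge k$ in either state, so by (7) the sum of $\max(a_{n,j},b_{n,j})$ over them is at most $2m_k$. By Hölder's inequality, their contribution to the sum in Lemma 4 is at most
$$(2k)^{1-\kappa}\,(2m_k)^{\kappa(1-\eta)}\,d_n^{\kappa\eta}.$$
The indices $0$ and $n$ contribute at most $2d_n^{\kappa\eta}$. Since $1-\kappa=\kappa\beta$, Lemma 4 yields
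$$1\le C\,d_n^{\kappa\eta}\Big(1+\sum_{k=1,2,4,\ldots\le n/2}k^{\kappa\beta\eta}\,\big(k^\beta m_k\big)^{\kappa(1-\eta)}\Big). \tag{22}$$

We draw two conclusions. First, Proposition 5 gives $k^\beta m_k\le k^{o(1)}$. So (22) implies $d_n\ge n^{-\beta+o(1)}$, and by (21),
$$e_n\ge n^{-\beta^*+o(1)}. \tag{23}$$

Second, $k^\beta m_k$ does not tend to zero. If it did, the bracket in (22) would be $O(n^{\kappa\beta\eta})$, and (21) would give $d_n=o(n^{-\beta})$. The right side of (22) would then tend to zero.

### D.3 Conclusion

If $\beta^*<1/\alpha$, then $\alpha<\infty$, so $\beta^*>0$ and (23) holds. If $\beta^*=1/\alpha$, then (23) follows from Proposition 1. The upper bounds $e_n,m_n\le n^{-\beta^*+o(1)}$ follow from Proposition 5, and are trivial if $\beta^*=0$. Since
$$e_{2n}\le m_n/2\le\mathbf P(N\ge n)\le m_n,$$
both rates in Theorem 1 are established.

These rates show that $\mathbf E[N^p]$ is finite for $p<\beta^*$ and infinite for $p>\beta^*$. If $\mathbf E[N^{\beta^*}]$ were finite with $\beta^*<1/\alpha$, then (7) would give $k^{\beta^*}m_k\le2k^{\beta^*}\mathbf P(N\ge k)\to0$. This was excluded in D.2. ∎

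## E Gaussian signals: Proof of Theorem 2

In state $L$, $X_n$ is $\mathcal N(-\sigma^2/2,\sigma^2)$. Put $K(s)=\exp(-\sigma\sqrt{2s})$. The usual estimate for Gaussian quantiles gives $\xi(\lambda)=\tilde\xi(\lambda)\asymp K(\ln(1/\lambda))$ for $\lambda\le G_L(0)$. Also, $K(s-O(\ln s))\sim K(s)$ as $s\to\infty$.

Thus (13) gives the lower bound in all three setups, and (12) gives the upper bound in the two ordered ones. It remains to prove that $m_k=O(K(\ln k))$ under the tally.

Redefine $M_n=\max\{m_k/K(\ln k):1\le2k-1\le n\}$, and suppose that $M_n\to\infty$. Define $v$ as in C.4, with $1/K(\ln n)$ in place of $n^\beta$. Since $K(\ln n)$ is slowly varying in $n$, we have $v(1,y)\le1$, and (18) holds with $\beta=0$.

We claim that $v(0,y)\to0$ as $y\to0$. Take $\lambda_j=(j/n)\ln^2(n/j)$. For small $J/n$ these numbers increase with $j$, and
$$\sum_{j\le J}\frac1{\lambda_j}\le\frac n{\ln^2n}+\frac n{\ln(n/J)}\le\frac n4.$$
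So Lemma 3 applies, with $c_j\le CK(\ln(n/j))$. Fix $j_0\ge2$. The exponential term and the terms with $j\le j_0$ total $O(K(\ln n))$, which is negligible because $M_n\to\infty$. Summing by parts, the remaining terms total at most
$$CM_n\Big(K(\ln\tfrac nJ)\,K(\ln J)+\sum_{j_0<j<J}\frac1j\,K(\ln\tfrac nj)\,K(\ln j)\Big).$$
The inequality $\sqrt s+\sqrt t-\sqrt{s+t}\ge\frac12\sqrt{\min(s,t)}$ gives $K(s)K(t)\le K(s+t)\sqrt{K(\min(s,t))}$. Hence
$$v(0,y)\le C\Big(\sqrt{K(\ln(1/y))}+\int_{\ln(1/y)}^\infty\sqrt K+\int_{\ln j_0}^\infty\sqrt K\Big),$$
with $C$ independent of $y$ and $j_0$. Letting $j_0\to\infty$ and then $y\to0$ proves the claim.

Since $G_L(0)>1/2$, there is $c<1$ with $\lambda=G_L(\ln c)>1/2$. The pair $(c,\lambda)$ is valid. So (18) gives, for all $y\in(0,1/2)$,
$$v(c,1/2)\le v(c,y)\le v(0,y)+c.$$
Hence $v(c,1/2)\le c$. The signals are symmetric, so $D^c_{2k-1}(k)=(1+c)m_k/2$. Therefore
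$$\limsup_{k\to\infty}\frac{m_k}{K(\ln k)\,M_{2k-1}}\le\frac{2c}{1+c}<1.$$
Then $M_n$ is eventually constant, a contradiction. ∎

## F The role of moderate signals: Proof of Theorem 3

Let $f_0$ be the $\mathrm{Beta}(\frac12,\frac12)$ density. Its function $\gamma$ is constant and equal to $1/2$, and learning is inefficient by Corollary 2.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)$, and set $f_t=f_0+t\psi''$. For small $t>0$, this is a density with mean $1/2$, hence a distribution of private beliefs. Its cdf agrees with that of $f_0$ near 0 and near 1. It satisfies (LC), because $(\ln g_L)''$ is negative and bounded away from zero on compact sets when $t=0$. Write $\Delta_t$ and $\gamma_t$ for the associated functions, and define
$$\delta_t=\frac{\int\sqrt{\Delta_t}\,(1-2\gamma_t)\,dr}{\int\sqrt{\Delta_t}\,dr}.$$

In the variable $x=e^r/(1+e^r)$, we have
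$$\gamma_t\,dr=\frac{2f_t\,dx}{\Delta_t},\qquad\Delta_t=\Delta_0+t\big(2(1-2x)\psi'+4\psi\big).$$
Let $V(x)=\Delta_0^{-1/2}$, so that $V'=-(1-2x)f_0V^3$. The numerator of $\delta_t$ vanishes at $t=0$, and its derivative there is
$$-4\int_0^1\big(V\psi''+2V'\psi'-4f_0V^3\psi\big)\,dx=4\int_0^1\big(V''+4f_0V^3\big)\psi\,dx.$$
This is positive, since $V$ is proportional to the convex function $(x(1-x))^{-1/4}$. Thus $\delta_t\asymp t$ for small $t>0$.

Define $\chi$ by
$$\sqrt{\Delta_t(r)}\;\chi(r)=\frac14\int_{-\infty}^r\sqrt{\Delta_t}\,(1-2\gamma_t-\delta_t).$$
The integral over all of $\mathbf R$ is zero, $\sqrt{\Delta_t}\asymp e^{-|r|/4}$, and $1-2\gamma_t-\delta_t=O(t)$ uniformly. So $\chi$ and $\chi'$ are uniformly $O(t)$.

Put $z=(1+\chi)/2$ and $\beta=1$. The computation that gives (14) shows that the right side of (3) exceeds the left side by $(\delta_t-\chi^2)/4$. For a fixed small $t>0$, this is positive and bounded away from zero. Since $z'$ and $\gamma_t$ are bounded, $z$ remains a subsolution for some $\beta>1$. Hence $\beta^*>1$ for $f_t$, and learning is efficient by Theorem 1. ∎
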